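\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\vx}{\bm x}
\newcommand{\vy}{\bm y}
\newcommand{\vc}{\bm c}
\newcommand{\ve}{\bm e}
\newcommand{\vu}{\bm u}
\newcommand{\vv}{\bm v}
\newcommand{\mB}{\bm B}
\newcommand{\mD}{\bm D}
\newcommand{\mG}{\bm G}
\newcommand{\D}{\mathbb D}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}

\title{On the Limits of Multi-Step Nesterov Acceleration for Linear Problems with a Disk of Complex Eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a stationary iteration whose eigenvalues lie on a real segment $[0,b]$, $|b|<1$, or in the disk of radius $t|b|$ about the origin, $0<t<1$. Hong and Yavneh showed that the disk does not slow down Nesterov's scheme if $t\le 1/3$. We ask how much is gained by extrapolating from $m$ previous iterates, with fixed real coefficients and no damping. A lower bound on the worst-case asymptotic convergence factor is proved for all $m$, $b$ and $t$. For $t\ge m/(m+2)$ it is attained by a unique set of coefficients, which is explicit once two scalar equations are solved. For $b>0$, the value $m/(m+2)$ is a sharp threshold. Up to it, the convergence factor is $1-\Theta(\sqrt{1-b})$ as $b\to1$. Beyond it, no coefficients reduce the worst-case asymptotic iteration count by more than the factor $2t/((m+2)t-m)$, and this constant is best possible. Also for $b>0$, a different one-term modification of Nesterov's scheme is shown to have no threshold: its worst-case asymptotic iteration count is within a factor $\sqrt2$ of the best polynomial acceleration for every $t$. The case $m=1$ of the main theorem recovers the corresponding formulas of \cite[Theorems 1 and 2]{HY}.
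\end{abstract}

\section{Introduction}
A large sparse linear system
\[
\bm A\vx=\bm f
\]
is commonly solved by a stationary iteration $\vx_{k+1}=\mB\vx_k+\text{Constant}$, such as a relaxation method or a multigrid cycle, combined with some form of acceleration. If the iteration is not symmetric, then the iteration matrix $\mB$ may have complex eigenvalues even though its dominant eigenvalue is real. The acceleration must then speed up the slow real modes without letting the complex ones take over.

Hong and Yavneh \cite{HY} analyzed Nesterov's scheme \cite{Nes} in this setting:
\begin{equation}\label{eq:nes}
\vx_{k+1}=\mB\vy_k+\text{Constant},\qquad \vy_k=\vx_k+c\,(\vx_k-\vx_{k-1}).
\end{equation}
Their results cover spectra contained in the set
\begin{equation}\label{eq:Sigma}
\Sigma=[0,b]\cup\{\mu\in\mathbb C:|\mu|\le t|b|\},\qquad 0<|b|<1,\quad 0<t<1,
\end{equation}
where $b$ is real and $[0,b]$ is the segment joining $0$ to $b$. For $t\le1/3$, the optimal asymptotic convergence factor (ACF) is $|1-\sqrt{1-b}|$, just as if the disk were absent. Among the problems left for future work in \cite{HY} are more general complex spectra and optimal coefficients for multi-step acceleration,
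\begin{equation}\label{eq:multi}
\vx_{k+1}=\mB\vy_k+\text{Constant},\qquad \vy_k=\vx_k+\sum_{j=1}^m c_j(\vx_k-\vx_{k-j}),
\end{equation}
with $\vc=(c_1,\dots,c_m)\in\mathbb R^m$ fixed. This is the stationary Anderson acceleration of De Sterck and He \cite{DH}, who derived optimal coefficients for $m=1$.

Several other works give spectral regions on which a prescribed scheme is fast. Akian, Gaubert, Qu and Saadi \cite{AGQS} described this region exactly for \eqref{eq:nes}. They showed that damping $\mB$ retains a square-root rate up to the relative radius $1/2$, and they used additional steps to obtain faster rates under stronger spectral assumptions. Cowal, Marshall and Pollock \cite{CMP} obtained square-root rates on hypocycloids, which contain large disks, by means of delayed momentum of heavy-ball type. For Anderson acceleration with least-squares coefficients, Lerman and Zhang \cite{LZ} characterized the memory needed to improve on the norm of $\mB$. To our knowledge, neither the optimal coefficients of \eqref{eq:multi} on $\Sigma$ nor the largest disk compatible with a square-root rate was known for any $m\ge2$.

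In this paper, we prove a lower bound on the worst-case ACF of \eqref{eq:multi} over $\Sigma$ and determine exactly when it is attained. It is attained, in particular, whenever $t\ge m/(m+2)$, and we then give the unique optimal coefficients. For $b\to1$ we conclude that a square-root rate is possible if and only if
\[
t\le\frac{m}{m+2}.
\]
Thus, the radius $1/3$ of \cite{HY} is the first term of the sequence $1/3,\,1/2,\,3/5,\,2/3,\dots$, no term of which can be improved. Below the threshold, and for $b>0$, we determine the optimal iteration count within a factor of two. The main tool is a sharp inequality for bounded real polynomials, which relates a value inside the unit disk to a value on its boundary.

Section~\ref{sec:opt} contains the lower bound and the optimal coefficients. The threshold is derived in Section~\ref{sec:rad}, which also compares \eqref{eq:multi} with general polynomial acceleration. Section~\ref{sec:num} evaluates the formulas in an example, and Section~\ref{sec:conc} discusses what remains open. The proofs are in the appendices.

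\section{Optimal Multi-Step Acceleration}\label{sec:opt}
For $\mu\in\mathbb C$, let $r(\vc,\mu)$ be the largest modulus of a root $\lambda$ of
\begin{equation}\label{eq:char}
\lambda^{m+1}=\mu\Big(\lambda^m+\sum_{j=1}^m c_j(\lambda^m-\lambda^{m-j})\Big).
\end{equation}
The ACF of \eqref{eq:multi} is the spectral radius of its block companion matrix. By triangularizing $\mB$, we see that it equals the maximum of $r(\vc,\mu)$ over the eigenvalues $\mu$ of $\mB$. Define the worst-case ACF and its optimal value by
\[
R(\vc)=\max_{\mu\in\Sigma}r(\vc,\mu),\qquad r_m=\min_{\vc\in\mathbb R^m}R(\vc)\le R(\bm 0)=|b|.
\]
The minimum exists because $r$ is continuous and $\{\vc:r(\vc,b)\le1\}$ is compact. Indeed, on this set the numbers $bc_j$ are coefficients of a monic polynomial whose roots have modulus at most one.

We first express the ACF through the values that a polynomial omits. This device is standard for $k$-step methods \cite{NV} and in delayed feedback control \cite{DKKS}. Let $\D$ be the open unit disk and let $\Omega=\D\setminus[t,1)$. Given $r\in(0,1)$, put $\xi=r\sgn b$ and
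\begin{equation}\label{eq:p}
p(z)=\frac{tb}{\xi}\Big(1+\sum_{j=1}^m c_j\big(1-z^j/\xi^j\big)\Big),\qquad Q(z)=zp(z).
\end{equation}
This is a bijection between the vectors $\vc$ and the real polynomials $p=\sum_{j=0}^m p_jz^j$ with $Q(\xi)=tb$. Its inverse is $c_j=-\xi^jp_j/p(\xi)$.

\begin{lemma}\label{lem:omit}
$R(\vc)\le r$ if and only if $Q(\D)\subset\Omega$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:omit}.\end{proof}

Since $Q$ is real and $Q(0)=0$, the inclusion $Q(\D)\subset\Omega$ implies
\begin{equation}\label{eq:relax}
|p|\le1\ \text{ on }\D,\qquad p(1)\le t.
\end{equation}
On the other hand, a small $r$ requires a large value $p(\xi)=t|b|/r$. We therefore maximize $p(\xi)$ subject to \eqref{eq:relax}.

Write $t=\cos\phi$ with $0<\phi<\pi/2$. For $\xi\in(-1,1)$, define angles $\psi,\eta>0$ by
\begin{equation}\label{eq:angles}
\eta=\phi-m\psi,\qquad (1+\xi)\sin\psi=(1-\xi)\sin\eta.
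\end{equation}
As $\psi$ runs over $[0,\phi/m]$, the left side of the second equation increases from zero and the right side decreases to zero. Hence the solution exists, is unique, and is continuous in $\xi$. Denote $\theta=(\psi+\eta)/2$ and
\begin{align}
H(\xi)&=\Big(\frac{1+\xi}2\cos\psi+\frac{1-\xi}2\cos\eta\Big)^m\cos\eta,\label{eq:H}\\
p_\xi(z)&=\ve_1^T\,\mG(\theta)\,\mD(z)\,\big[\mG(\psi)\mD(z)\big]^{m-1}\,\mG(\theta)\,\ve_1,\label{eq:pxi}
\end{align}
where
\[
\mG(\alpha)=\begin{bmatrix}\cos\alpha&-\sin\alpha\\ \sin\alpha&\cos\alpha\end{bmatrix},\qquad
\mD(z)=\begin{bmatrix}1&0\\0&z\end{bmatrix},\qquad
\ve_1=\begin{bmatrix}1\\0\end{bmatrix}.
\]

\begin{lemma}\label{lem:ext}
Let $-1<\xi<1$. Among the real polynomials of degree at most $m$ that satisfy \eqref{eq:relax}, the maximum of $p(\xi)$ is $H(\xi)$, and the unique maximizer is $p_\xi$. Moreover, $p_\xi(1)=t<H(\xi)<1$, and $H$ is nonincreasing.
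\end{lemma}
\begin{proof}See Appendix~\ref{app:ext}.\end{proof}

\begin{remark}
For $\xi=0$, \eqref{eq:H} reads $H=\cos^{m+1}(\phi/(m+1))$. Its limit as $t\to0$ is the constant found by Lachance, Saff and Varga \cite{LSV} in their solution of a problem of Hal\'asz. Polynomials with prescribed values at $0$ and $1$ were also studied in \cite{RV}, and estimates at other interior points were given in \cite{GR,RS}. Our proof uses the factorization of lossless filters into factors of degree one \cite{Vai}.
\end{remark}

The conditions \eqref{eq:relax} are necessary but not sufficient for $Q(\D)\subset\Omega$. The next two lemmas decide when the extremal polynomial avoids the whole slit $[t,1)$.

\begin{lemma}\label{lem:coef}
Write $p_\xi(z)=\alpha_0-\sum_{j=1}^m\alpha_jz^j$ and $\nu=\tan\psi$. Then $\alpha_0=\cos^{m-1}\psi\,\cos^2\theta$, $\alpha_m=\cos^{m-1}\psi\,\sin^2\theta$, and, for $0<j<m$,
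\begin{equation}\label{eq:alpha}
\alpha_j=\cos^{m-1}\psi\,\big(\nu\sin2\theta\;S_{00}+\nu^2\cos^2\theta\;S_{01}-\nu^2\sin^2\theta\;S_{10}\big),
\end{equation}
where $S_{uv}=\sum_{k\ge0}(-\nu^2)^k\binom{j-1}{k+u}\binom{m-j-1}{k+v}$. All of $\alpha_0,\dots,\alpha_m$ are positive, and
\begin{equation}\label{eq:der}
p_\xi'(1)=\frac12\Big(mt-\frac{\sin m\psi}{\sin\psi}\Big).
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:coef}.\end{proof}

\begin{lemma}\label{lem:slit}
Let $Q(z)=\alpha_0z-\sum_{j=1}^m\alpha_jz^{j+1}$ be any polynomial with all $\alpha_j\ge0$, $Q(1)=t$, and $|Q|\le1$ on $\D$. Then $Q(\D)\subset\Omega$ if and only if $Q'(1)\ge0$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:slit}.\end{proof}

Combining the four lemmas gives our main result.

\begin{theorem}\label{thm:main}
Let $m\ge1$, $0<|b|<1$ and $0<t<1$. The equation
\begin{equation}\label{eq:rhat}
r\,H(r\sgn b)=t|b|
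\end{equation}
has a unique root $\hat r$ in $(0,1)$, and $r_m\ge\hat r$. With $\psi$ evaluated at $\xi=\hat r\sgn b$, the equality $r_m=\hat r$ holds if and only if
\begin{equation}\label{eq:cond}
(m+2)\,t\ge\frac{\sin m\psi}{\sin\psi}.
\end{equation}
In particular, it holds whenever $t\ge m/(m+2)$. Under \eqref{eq:cond}, the optimal coefficients are unique and are given by
\begin{equation}\label{eq:copt}
c_j^*=\frac{\alpha_j\,\xi^j}{H(\xi)},\qquad j=1,\dots,m,
\end{equation}
with the $\alpha_j$ of Lemma~\ref{lem:coef}.
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

\begin{remark}
For $m=1$ we have $p_\xi(z)=\frac{1+t}2-\frac{1-t}2z$, and \eqref{eq:cond} becomes $t\ge1/3$. Equations \eqref{eq:rhat} and \eqref{eq:copt} then give $4c^*/(1+c^*)^2=8t(1-t)b/(1+t)^2$. This is the formula of \cite[Theorem 1]{HY} for the extreme real eigenvalues $b$ and $-tb$.
\end{remark}

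\begin{remark}\label{rem:matrix}
The lower bound is approached on explicit matrices. Let $b>0$ and $t\ge m/(m+2)$, let $\bm S_N$ be the cyclic shift of order $N$, and consider the positive circulant matrix
\[
\mB_N=b\Big(t\bm S_N+\frac{1-t}N\bm 1\bm 1^T\Big).
\]
Its spectrum lies in, and converges to, the set $\Sigma'=\{b\}\cup\{|\mu|=tb\}$. If $r(\vc,\mu)\le r$ on $\Sigma'$, then $Q(\D)$ avoids $t$ and the unit circle, which already implies \eqref{eq:relax}. So the optimal ACF on $\Sigma'$ is also $\hat r$. Since $r(\vc,\mu)$ is uniformly continuous on $\{\vc:r(\vc,b)\le1\}\times\Sigma'$, the best ACF of \eqref{eq:multi} for $\mB_N$ tends to $\hat r$ as $N\to\infty$, even if $\vc$ is tuned with full knowledge of the matrix.
\end{remark}

\section{The Critical Radius}\label{sec:rad}
From now on we assume $0<b<1$. Following \cite{HY}, we measure the savings by the acceleration ratio
\[
AR_m=\frac{\log r_m}{\log b},
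\]
the factor by which the asymptotic iteration count is reduced in the worst case. The next theorem shows that $AR_m$ stays bounded as $b\to1$ exactly when $t>m/(m+2)$.

\begin{theorem}\label{thm:thr}
Fix $m\ge1$ and $0<t<1$, and let $0<b<1$.
\begin{enumerate}
\item[(a)] If $t>m/(m+2)$, then for every $b$,
\begin{equation}\label{eq:cap}
AR_m\le\frac{2t}{(m+2)t-m},
\end{equation}
and $AR_m$ tends to the right side as $b\to1$.
\item[(b)] If $t=m/(m+2)$, then $1-r_m\sim\sqrt{2(1-b)/(m+1)}$ as $b\to1$.
\item[(c)] If $t\le m/(m+2)$, let $\ell=\lceil2t/(1-t)\rceil\le m$, and let $\tilde r$ be the root in $(0,1)$ of $(\ell+1)r-r^{\ell+1}=\ell b$. Then \eqref{eq:multi} with the single momentum term
\begin{equation}\label{eq:delay}
\vy_k=\vx_k+\frac{\tilde r^{\,\ell}}{\ell+1-\tilde r^{\,\ell}}\,(\vx_k-\vx_{k-\ell})
\end{equation}
has worst-case ACF at most $\tilde r$, and $\tilde r\le1-\sqrt{2(1-b)/(\ell+1)}$.
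\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:thr}.\end{proof}

In other words, a memory of $\lceil2t/(1-t)\rceil$ previous iterates is necessary and sufficient for \eqref{eq:multi} to reach a square-root rate. For $\ell=1$, \eqref{eq:delay} is the scheme of \cite{HY}. For larger $\ell$, it is the counterpart within \eqref{eq:multi} of the delayed heavy-ball momentum of \cite{CMP}.

\subsection{Comparison to polynomial acceleration}
A general polynomial acceleration multiplies the initial error by $\pi_k(\mB)$ in $k$ steps, where $\deg\pi_k\le k$ and $\pi_k(1)=1$. We allow $\pi_k$ to depend on $b$ and $t$ in any way. This includes Chebyshev acceleration, damping, and prescribed sequences of coefficients. The optimal ACF of this class is classically given by a conformal map \cite{ENV}. For $\Sigma$ the map is elementary, and it yields the number $r_\infty\in(0,1)$ defined by
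\begin{equation}\label{eq:rinf}
\frac{(1-r_\infty)^2}{r_\infty}=\frac{4(1-b)(1-t^2b)}{b(1+t)^2}.
\end{equation}

\begin{lemma}\label{lem:poly}
Every polynomial $\pi_k$ of degree at most $k$ with $\pi_k(1)=1$ satisfies $\max_\Sigma|\pi_k|\ge r_\infty^k$. Moreover, $r_m\ge r_\infty$, and $r_m\to r_\infty$ as $m\to\infty$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:poly}.\end{proof}

Together with Theorem~\ref{thm:thr}(c), this shows that $1-r_m=\Theta(\sqrt{1-b})$ as $b\to1$ for fixed $t\le m/(m+2)$.

\begin{remark}
One may also ask how large the disk can be if the ACF $r^*=1-\sqrt{1-b}$ of \cite{HY} is to be kept unchanged. By \eqref{eq:rinf}, $r_\infty$ increases strictly with $t$, and it equals $r^*$ at the root $t^*\in(0,1)$ of
\[
4(1-t^2b)=\big(1+\sqrt{1-b}\big)(1+t)^2.
\]
For $t<t^*$, the scheme \eqref{eq:multi} achieves $r^*$ once $m$ is large. For $t>t^*$, no polynomial acceleration achieves it. As $b\to1$, $t^*$ tends to $3/5$.
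\end{remark}

The value $r_\infty$ shows no threshold in $t$. The threshold of Theorem~\ref{thm:thr} is therefore caused by the form of \eqref{eq:multi}, which never reuses the extrapolated points $\vy_k$. Consider instead
\begin{equation}\label{eq:feed}
\vx_{k+1}=\mB\vy_k+\text{Constant},\qquad \vy_k=\vx_k+c\,(\vx_k-\vx_{k-1})+c'(\vx_k-\vy_{k-1}).
\end{equation}
The form of the added term is taken from the optimized gradient method of Kim and Fessler \cite{KF}. The next theorem compares both \eqref{eq:delay} and \eqref{eq:feed} with the bound of Lemma~\ref{lem:poly}.

\begin{theorem}\label{thm:cmp}
Let $0<b<1$ and $0<t<1$.
\begin{enumerate}
\item[(a)] If $t\le m/(m+2)$, then $\tilde r^{\,2}\le r_\infty\le r_m\le\tilde r$.
\item[(b)] Let $d=(1-3t)/(1+t)$, and let $\bar r$ be the root in $(0,1)$ of $(1-r)^2=(1-b)(1+dr)$. With $c=\bar r^{\,2}/b$ and $c'=d\bar r$, the worst-case ACF of \eqref{eq:feed} over $\Sigma$ is at most $\bar r$, and $\bar r^{\sqrt2}\le r_\infty$.
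\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:cmp}.\end{proof}

Thus, in the worst case over $\Sigma$, \eqref{eq:delay} asymptotically needs at most twice as many iterations as the best polynomial acceleration, and \eqref{eq:feed} at most $\sqrt2$ times as many. At $t=1/3$ we have $d=0$, so the second statement applies to Nesterov's scheme itself.

\section{Numerical Example}\label{sec:num}
Table~\ref{tab} evaluates the formulas above for $b=0.99$ and $t=0.8$. The critical memory is $2t/(1-t)=8$, so Theorem~\ref{thm:main} gives the exact optimum for every $m\le8$. With four previous iterates, no choice of coefficients halves the iteration count, and the bound \eqref{eq:cap} is already nearly attained. Eight previous iterates are needed to match \eqref{eq:feed} approximately.

\begin{table}[ht]
\centering
\begin{tabular}{lcccccc}
\toprule
 & $m=1$ & $m=2$ & $m=4$ & $m=8$ & $\bar r$ for \eqref{eq:feed} & $r_\infty$\\
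\midrule
ACF & 0.989 & 0.987 & 0.981 & 0.949 & 0.949 & 0.935\\
Acceleration ratio & 1.14 & 1.33 & 1.92 & 5.22 & 5.23 & 6.72\\
Bound \eqref{eq:cap} & $8/7$ & $4/3$ & $2$ & -- & -- & --\\
\bottomrule
\end{tabular}
\caption{Worst-case convergence factors and acceleration ratios for $b=0.99$ and $t=0.8$.}\label{tab}
\end{table}

\section{Discussion and Conclusion}\label{sec:conc}
We have found the optimal fixed coefficients of multi-step Nesterov acceleration on $\Sigma$ for every memory $m$, both signs of $b$, and all relative radii $t\ge m/(m+2)$. For slowly converging iterations with $b>0$, additional steps raise the radius $1/3$ of \cite{HY} to exactly $m/(m+2)$ before the square-root rate is lost.

The results have two limitations. First, when $m\ge2$ and \eqref{eq:cond} fails, the bound of Theorem~\ref{thm:main} is strict and we have not found $r_m$ exactly. For $b>0$, Theorem~\ref{thm:cmp}(a) gives $\log r_m$ within a factor of two in that range. Second, Theorems~\ref{thm:main} and \ref{thm:thr} concern fixed coefficients and an undamped $\mB$. Damping moves the center of the disk and is known to help for $m=1$ \cite{AGQS}. Its effect on the threshold for general $m$ remains open.

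\appendix
\section{Proof of Lemma \ref{lem:omit}}\label{app:omit}
The substitution $\lambda=\xi/z$ maps $0<|z|<1$ onto $|\lambda|>r$ and turns \eqref{eq:char} into $\mu Q(z)=tb$. This equation has no solution with $\mu=0$ or $z=0$. As $\mu$ runs over $\Sigma\setminus\{0\}$, the number $tb/\mu$ runs over $[t,\infty)\cup\{|w|\ge1\}=\mathbb C\setminus\Omega$. Hence, no $\mu\in\Sigma$ gives a root with $|\lambda|>r$ if and only if $Q(\D)\subset\Omega$.\hfill\qedsymbol

\section{Proof of Lemma \ref{lem:ext}}\label{app:ext}
Put $a=(1+\xi)/2>0$, $h=(1-\xi)/2>0$ and $n=a\cos\psi+h\cos\eta\in(0,1)$. By \eqref{eq:angles},
\begin{equation}\label{eq:n}
ae^{i\psi}+he^{-i\eta}=n.
\end{equation}
Let $\Delta=\{w:|w-a|\le h\}$ be the closed disk with diameter $[\xi,1]$.

\emph{Step 1: an auxiliary problem.} We claim that
\begin{equation}\label{eq:aux}
\max_{w_1,\dots,w_m\in\Delta}\re\big(e^{-i\phi}w_1\cdots w_m\big)=H(\xi),
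\end{equation}
and that the only maximizer is $w_1=\dots=w_m=ne^{i\psi}$.

The choice $w_j=1$ gives the value $t>0$. So any maximizer has the form $w_j=n_je^{i\psi_j}$ with $n_j>0$ and $|\psi_j|\le\pi$, and $e^{-i\phi}\prod_jw_j$ has an argument $-\eta_0$ with $|\eta_0|<\pi/2$. As a function of $w_j$ alone, the objective is $\re(K_jw_j)$, where $K_j\ne0$ has argument $-\eta_0-\psi_j$. Its only maximizer in $\Delta$ is $a+he^{i(\eta_0+\psi_j)}$. Hence every coordinate of every maximizer lies on $\partial\Delta$, and
\begin{equation}\label{eq:nj}
n_j=ae^{-i\psi_j}+he^{i\eta_0}.
\end{equation}

Suppose that $\sigma=\sum_j|\psi_j|>\phi$. The distance $|n_je^{i\alpha}-a|$ increases strictly with $|\alpha|\in[0,\pi]$. Therefore the points $n_je^{i|\psi_j|\phi/\sigma}$ lie in $\Delta$, and at least one is interior. They give the value $\prod_jn_j$, which is at least the maximum. So they form a maximizer with an interior coordinate, a contradiction.

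Thus $\sigma\le\phi<\pi/2$. The imaginary part of \eqref{eq:nj} gives $a\sin\psi_j=h\sin\eta_0$, so all the $\psi_j$ equal a single number $\psi_0$ with the same sign as $\eta_0$. Modulo $2\pi$, $\eta_0$ equals $\phi-m\psi_0\in[0,2\phi]\subset[0,\pi)$, and so $\eta_0=\phi-m\psi_0\ge0$. As $\phi>0$, both $\psi_0$ and $\eta_0$ are positive. They solve \eqref{eq:angles}, and \eqref{eq:nj} gives $n_j=n$. This proves the claim.

Since the maximizer is not $w_j=1$, we have $H>t$. Also, $H<1$ by \eqref{eq:H}. Finally, $H$ is nonincreasing because $\Delta$ shrinks as $\xi$ grows.

\emph{Step 2: the upper bound when $p(1)=t$.} On the unit circle, $1-|p|^2$ is a nonnegative cosine polynomial of degree at most $m$. By the Fej\'er--Riesz theorem, it equals $|q|^2$ for a real polynomial $q$ of degree at most $m$. Choose the sign of $q$ so that $q(1)=-\sin\phi$. The vector polynomial $\vv=(p,q)^T$ then satisfies $\vv(1/z)^T\vv(z)=1$ identically.

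Suppose that $\vv$ has degree $k\ge1$, and let $\vu\in\mathbb R^2$ be its leading coefficient scaled to unit length. The coefficient of $z^k$ in the last identity shows that $\vu^T\vv(0)=0$. Therefore
\[
\big(\bm I+(z^{-1}-1)\vu\vu^T\big)\vv(z)
\]
is a real vector polynomial of degree less than $k$. It has the same value as $\vv$ at $z=1$, and it has unit norm on the circle, where the matrix factor is unitary. By induction,
\[
\vv(z)=\bm P_{m'}(z)\cdots\bm P_1(z)\,\vv(1),\qquad \bm P_j(z)=\bm I+(z-1)\vu_j\vu_j^T,
\]
with $m'\le m$ and real unit vectors $\vu_j$.

Now set $z=\xi$ and identify $\mathbb R^2$ with $\mathbb C$. Then $\vv(1)$ becomes $v_0=e^{-i\phi}$, and $\bm P_j(\xi)$ becomes the map $v\mapsto av-hu_j^2\bar v$. The successive images of $v_0$ thus satisfy
\begin{equation}\label{eq:wj}
v_j=w_jv_{j-1},\qquad w_j=a-hu_j^2\,\bar v_{j-1}/v_{j-1}\in\Delta,
\end{equation}
where we put $w_j=1$ if $v_{j-1}=0$ or $j>m'$. By \eqref{eq:aux},
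\[
p(\xi)=\re\big(e^{-i\phi}w_1\cdots w_m\big)\le H(\xi).
\]
Equality forces $w_j=ne^{i\psi}\ne1$ for all $j$. In that case $m'=m$, and \eqref{eq:wj} determines each $u_j^2$, hence each $\bm P_j$. So at most one $p$ gives equality.

\emph{Step 3: the case $p(1)<t$.} Choose $\omega\in(0,1)$ such that $\tilde p=(1-\omega)p+\omega$ has $\tilde p(1)=t$. Then $\tilde p$ satisfies \eqref{eq:relax}. The maximum principle gives $p(\xi)<1$, so $p(\xi)<\tilde p(\xi)\le H(\xi)$.

\emph{Step 4: attainment.} The matrices in \eqref{eq:pxi} are contractions for $|z|\le1$, so $|p_\xi|\le1$ there. Also, $p_\xi(1)=\cos(2\theta+(m-1)\psi)=\cos\phi=t$. In complex notation $\mD(\xi)$ is the map $v\mapsto av+h\bar v$, and by \eqref{eq:n} it sends $e^{i\theta}$ to $ne^{i(\theta-\psi)}$. Hence $\mG(\psi)\mD(\xi)$ multiplies $e^{i\theta}$ by $n$, and $p_\xi(\xi)=\re(n^me^{i(2\theta-\psi)})=n^m\cos\eta=H(\xi)$.\hfill\qedsymbol

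\section{Proof of Lemma \ref{lem:coef}}\label{app:coef}
Take the factor $\cos\psi$ out of each $\mG(\psi)$ in \eqref{eq:pxi}. Expand the remaining product as a sum over the words in $\{1,2\}^m$ that record which coordinate is used at each factor $\mD(z)$, from right to left. The weight of a word is the product of the following factors:
\begin{itemize}
\item $z$ for each letter 2;
\item $\nu$ for each change from 1 to 2, and $-\nu$ for each change from 2 to 1;
\item $\cos\theta$ or $\sin\theta$, according as the first letter is 1 or 2;
\item $\cos\theta$ or $-\sin\theta$, according as the last letter is 1 or 2.
\end{itemize}
The two constant words give $\alpha_0$ and $\alpha_m$. For $0<j<m$, we group the words containing $j$ twos by their numbers of runs, with $k\ge0$:
\begin{center}
\begin{tabular}{cccc}
\toprule
First and last letter & Runs of 2 & Runs of 1 & Weight divided by $z^j$\\
\midrule
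$(1,2)$ or $(2,1)$ & $k+1$ & $k+1$ & $-\nu\sin\theta\cos\theta\,(-\nu^2)^k$\\
$(1,1)$ & $k+1$ & $k+2$ & $-\nu^2\cos^2\theta\,(-\nu^2)^k$\\
$(2,2)$ & $k+2$ & $k+1$ & $\nu^2\sin^2\theta\,(-\nu^2)^k$\\
\bottomrule
\end{tabular}
\end{center}
There are $\binom{j-1}{k}$ ways to split $j$ letters into $k+1$ runs. Summing the weights gives $-\alpha_j$ and proves \eqref{eq:alpha}.

Clearly $\alpha_0,\alpha_m>0$. For $0<j<m$, put $s=(m-2)\nu/2$ and $\beta=(m-1)\psi/2$. We have $s\le\tan\beta$, trivially for $m=2$ and by convexity of the tangent for $m\ge3$. Since $\beta+\theta=\phi/2<\pi/4$,
\[
s+\tan\theta\le\tan\beta+\tan\theta\le\tan(\phi/2)<1.
\]
In each alternating sum $S_{uv}$, the modulus of a term is at most $\nu^2(j-1)(m-j-1)\le s^2<1$ times that of the preceding term. Hence $S_{00}\ge1-s^2$, $S_{01}\ge0$ and $S_{10}\le j-1\le m-2$. It follows that
\[
\frac{\alpha_j}{\cos^{m-1}\psi}\ge\nu\sin2\theta\,(1-s^2)-2s\nu\sin^2\theta=\nu\sin2\theta\,\big(1-s(s+\tan\theta)\big)>0.
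\]

Finally, differentiate \eqref{eq:pxi} at $z=1$ by the product rule. With $\theta_j=\theta+(j-1)\psi$,
\[
p_\xi'(1)=-\sum_{j=1}^m\sin(\phi-\theta_j)\sin\theta_j=\frac12\sum_{j=1}^m\big(\cos\phi-\cos((m+1-2j)\psi)\big),
\]
which is \eqref{eq:der}.\hfill\qedsymbol

\section{Proof of Lemma \ref{lem:slit}}\label{app:slit}
If $Q'(1)<0$, then $Q(z)>t$ for real $z$ slightly smaller than $1$, so $Q(\D)\not\subset\Omega$.

Suppose that $Q'(1)\ge0$, that is, $\sum_{j\ge1}(j+1)\alpha_j\le\alpha_0$. Note that $\alpha_0\ge t>0$. Then $|Q'(z)-\alpha_0|\le\alpha_0|z|$, so $\re Q'>0$ in $\D$. Integration along segments shows that $Q$ is injective in $\D$ (the Noshiro--Warschawski criterion). If $Q(z)$ is real, then $Q(z)=Q(\bar z)$, so $z$ is real. On $(-1,1)$, $Q$ increases strictly and is thus smaller than $Q(1)=t$. Finally, $|Q|<1$ in $\D$ by the maximum principle.\hfill\qedsymbol

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
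The function $F(r)=rH(r\sgn b)$ is continuous on $(0,1)$. Since $t<H<1$, we have $F(r)<t|b|$ for $r\le t|b|$, and $F(|b|)>t|b|$. We claim that $F(r)\ge t|b|$ implies $F(r')>t|b|$ for all $r'\in(r,1)$. For $b<0$ this holds because $H$ is nonincreasing. For $b>0$, the polynomial $Q(z)=zp_r(z)$ is concave on $[0,1]$ by Lemma~\ref{lem:coef}, with $Q(r)\ge tb$ and $Q(1)=t>tb$. Hence $F(r')\ge Q(r')>tb$ by Lemma~\ref{lem:ext}. It follows that \eqref{eq:rhat} has a unique root $\hat r$, and that $F(r)\ge t|b|$ exactly when $r\ge\hat r$.

Suppose that $R(\vc)\le r$ for some $r\in(0,1)$. By Lemma~\ref{lem:omit}, the polynomial \eqref{eq:p} satisfies \eqref{eq:relax}. Lemma~\ref{lem:ext} gives $t|b|/r=p(\xi)\le H(\xi)$, so $r\ge\hat r$. Therefore $r_m\ge\hat r$.

Now take $r=\hat r$. If $R(\vc)\le\hat r$, then $p(\xi)=H(\xi)$, so $p=p_\xi$ by Lemma~\ref{lem:ext}, and $\vc$ is the vector $\vc^*$ in \eqref{eq:copt}. By Lemmas~\ref{lem:omit}, \ref{lem:coef} and \ref{lem:slit}, this vector satisfies $R(\vc^*)\le\hat r$ if and only if $Q'(1)=t+p_\xi'(1)\ge0$. By \eqref{eq:der}, this is \eqref{eq:cond}. Since $\sin m\psi\le m\sin\psi$, the condition holds whenever $(m+2)t\ge m$.\hfill\qedsymbol

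\section{Proof of Theorem \ref{thm:thr}}\label{app:thr}
In parts (a) and (b), Theorem~\ref{thm:main} gives $r_m=\hat r$. Write $r=r_m$, $\delta=1-r$ and $\kappa=m(1-t)/(2t)$. Then $\kappa<1$ in (a) and $\kappa=1$ in (b). By Lemma~\ref{lem:coef}, $p_r$ is concave on $[0,1]$ and $-p_r'(1)\le m(1-t)/2=\kappa t$. Since $tb=rp_r(r)$, the tangent line at $z=1$ gives
\begin{equation}\label{eq:tangent}
b\le r(1+\kappa\delta).
\end{equation}

(a) We have $1+\kappa\delta\le1+\kappa\log(1/r)\le r^{-\kappa}$, so $b\le r^{1-\kappa}$. This says that $AR_m\le1/(1-\kappa)$, which is \eqref{eq:cap}. It also shows that $r\to1$ as $b\to1$. Applying Lemma~\ref{lem:ext} to the polynomial $\frac{1+t}2-\frac{1-t}2z^m$, we obtain
\[
b=\frac{rH(r)}t\ge r\Big(1+\frac\kappa m(1-r^m)\Big)=1-(1-\kappa)\delta+O(\delta^2).
\]
Hence $\liminf_{b\to1}AR_m\ge1/(1-\kappa)$.

(b) Now \eqref{eq:tangent} reads $\delta^2\le1-b$, so $\delta\to0$, and \eqref{eq:angles} gives $\psi=O(\delta)$. Let $Q(z)=zp_r(z)$. By \eqref{eq:der},
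\[
Q'(1)=\frac12\Big(m-\frac{\sin m\psi}{\sin\psi}\Big)=O(\delta^2).
\]
By \eqref{eq:pxi}, $p_r$ converges coefficientwise to $\frac{1+t}2-\frac{1-t}2z^m$. Therefore $Q''(1)\to-m(m+1)(1-t)/2=-(m+1)t$. Taylor's formula at $z=1$ now gives
\[
tb=Q(1-\delta)=t-\tfrac12(m+1)t\,\delta^2+o(\delta^2),
\]
which is the assertion.

(c) Let $Q(z)=t\big((\ell+1)z-z^{\ell+1}\big)/\ell$. It increases from $0$ to $t$ on $[0,1]$, so $\tilde r$ is well defined and $Q(\tilde r)=tb$. We have $Q'(1)=0$, and $|Q|\le t(\ell+2)/\ell\le1$ on $\D$ by the choice of $\ell$. By Lemmas~\ref{lem:slit} and \ref{lem:omit}, the corresponding vector $\vc$ satisfies $R(\vc)\le\tilde r$. Inverting \eqref{eq:p} shows that this vector is the one in \eqref{eq:delay}. Finally, the equation for $\tilde r$ can be written as
\begin{equation}\label{eq:M}
1-b=\frac{\ell+1}2(1-\tilde r)^2M,\qquad M=\sum_{k=0}^{\ell-1}\omega_k\tilde r^{\,k},\qquad\omega_k=\frac{2(\ell-k)}{\ell(\ell+1)}.
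\end{equation}
The weights $\omega_k$ sum to one, so $M\le1$, and the bound on $\tilde r$ follows.\hfill\qedsymbol

\section{Proof of Lemma \ref{lem:poly}}\label{app:poly}
The function $J(z)=(1+z)^2/z$ maps $\D$ conformally onto the complement of $[0,4]$ in the Riemann sphere, and it maps $\Omega$ onto the complement of $[0,J(t)]$. Hence the relation $J(\Phi(z))=\frac14J(t)J(z)$ defines a conformal map $\Phi$ of $\D$ onto $\Omega$, with real coefficients and $\Phi(0)=0$. Adding $4$ to both sides of \eqref{eq:rinf} gives $J(r_\infty)=4J(tb)/J(t)$, that is, $\Phi(r_\infty)=tb$.

The function $z^k\pi_k(tb/\Phi(z))$ is analytic in $\D$ and equals $r_\infty^k$ at $z=r_\infty$. As $|z|\to1$, the point $tb/\Phi(z)$ approaches $\Sigma$. The maximum principle therefore gives $r_\infty^k\le\max_\Sigma|\pi_k|$.

Let $Q$ correspond to an optimal $\vc$ and to $r=r_m$. Then $\Phi^{-1}\circ Q$ maps $\D$ into itself, fixes $0$, and sends $r_m$ to $r_\infty$. So $r_\infty\le r_m$ by the Schwarz lemma.

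Conversely, fix $r\in(r_\infty,1)$. The function $\Phi(r_\infty z/r)$ is analytic in a neighborhood of the closed unit disk, maps this disk onto a compact subset of $\Omega$, and equals $tb$ at $z=r$. Multiply its Taylor polynomials by constants so that they also equal $tb$ at $z=r$. These constants tend to $1$, so the resulting polynomials map $\D$ into $\Omega$ once the degree is large. By Lemma~\ref{lem:omit}, $r_m\le r$ for all large $m$.\hfill\qedsymbol

\section{Proof of Theorem \ref{thm:cmp}}\label{app:cmp}
Put $\varepsilon=1-b$, $\tau=(1-t)/(1+t)$ and $L(r)=(1-r)^2/r=4\sinh^2(\frac12\log r)$. Then \eqref{eq:rinf} becomes
\begin{equation}\label{eq:L}
L(r_\infty)=\frac\varepsilon b\big(4\tau+(1-\tau)^2\varepsilon\big).
\end{equation}
For $K\ge1$ and $y\ge0$ we have $K\sinh y\le\sinh Ky$. Since $L$ decreases on $(0,1)$, it follows for $r\in(0,1)$ that
\begin{equation}\label{eq:K}
L(r_\infty)\le K^2L(r)\quad\Longrightarrow\quad r^K\le r_\infty.
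\end{equation}

(a) By Lemma~\ref{lem:poly} and Theorem~\ref{thm:thr}(c), only $\tilde r^{\,2}\le r_\infty$ remains to be proved. Write $r=\tilde r$, $\delta=1-r$ and $\tau_0=1/(\ell+1)$. As $\ell+1=\lceil1/\tau\rceil$, we have $\tau_0\le\tau<1/\ell\le2\tau_0$. By \eqref{eq:L} and \eqref{eq:M},
\begin{equation}\label{eq:La}
L(r_\infty)\le\frac{2\varepsilon}b\big(4\tau_0+(1-\tau_0)^2\varepsilon\big)=\frac{4\delta^2}b\Big(M+\frac{(\ell\delta M)^2}8\Big).
\end{equation}
The equation for $\tilde r$ gives $b/r=1+\frac\delta\ell\sum_{k=0}^{\ell-1}r^k$. In particular, $\varepsilon\le\delta$, and hence $\ell\delta M\le2$ by \eqref{eq:M}. Next, $\sum_{j>k}\omega_j=\omega_k(\ell-1-k)/2$. The sequences $(\ell-1-k)/2$ and $r^k$ both decrease, so Chebyshev's sum inequality yields
\[
\frac{1-M}\delta=\sum_{k=0}^{\ell-1}\omega_k\frac{\ell-1-k}2\,r^k\ge M\sum_{k=0}^{\ell-1}\omega_k\frac{\ell-1-k}2=\frac{\ell-1}3M.
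\]
Using these facts and $\omega_k\le2/\ell$, we get
\[
M+\frac{(\ell\delta M)^2}8\le M+\frac{\ell-1}4\,\delta M+\frac{\delta M}4\le1+\frac\delta\ell\sum_{k=0}^{\ell-1}r^k=\frac br.
\]
So \eqref{eq:La} gives $L(r_\infty)\le4L(r)$, and \eqref{eq:K} applies with $K=2$.

(b) Note that $d=2\tau-1\in(-1,1)$. The quadratic $(1-r)^2-\varepsilon(1+dr)$ is positive at $r=0$ and negative at $r=1$, so $\bar r$ is well defined. Write $r=\bar r$, $\delta=1-r$ and
\[
W(z)=\frac{z(2+d-z)}{1+dz}=1-\frac{(1-z)^2}{1+dz}.
\]
Then $W(r)=b$, which gives $1+c+c'=(2+d)r/b$. The characteristic equation of \eqref{eq:feed} is
\[
\lambda^2+c'\lambda=\mu\big((1+c+c')\lambda-c\big).
\]
With $\lambda=r/z$ and $0<|z|<1$, it becomes $\mu W(z)=b$. As in Lemma~\ref{lem:omit}, the ACF is at most $r$ provided that, in $\D$, $|W|<1/t$ and $W$ omits $[1,\infty)$.

The M\"obius map $W(z)/z$ sends $\D$ onto the disk with diameter $[1,(3+d)/(1-d)]=[1,1/t]$. This gives the first property. For $\gamma\ge0$, the equation $W(z)=1+\gamma$ reads $(1-z)^2+\gamma(1+dz)=0$. Its left side is positive on $(-1,1)$, and any nonreal roots have squared modulus $1+\gamma\ge1$. This gives the second property.

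Finally, $\varepsilon=\delta^2/(1+dr)\le\delta$ and $\varepsilon/b=\delta^2/(r(2\tau+\delta))$. By \eqref{eq:L},
\[
L(r_\infty)\le L(r)\,\frac{4\tau+\delta}{2\tau+\delta}\le2L(r),
\]
and \eqref{eq:K} applies with $K=\sqrt2$.\hfill\qedsymbol

\end{document}
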